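# The Optimal Information Loss of Cross-Moment Microaggregation for Smooth Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-moment microaggregation partitions $n$ records into clusters of at least $k$, perturbs the moments of each cluster with Laplace noise for a privacy budget $\epsilon$, and draws synthetic records from the result. We determine how small its squared-error loss can be made by the best choice of clusters. We assume a smooth positive density on a bounded, connected, smooth domain of fixed dimension $d\geqslant2$, and an optimal pairing of original and synthetic records. At the population level, with $\tau=k/n$, the optimal loss has order $\tau^{2/d}+(n\epsilon)^{-2/(d+1)}$ for centroids. With Gaussian sampling it has order $\tau^{3/d}+(n\epsilon)^{-3/(d+2)}$ for variances and $\tau^{6/(d+1)}+(n\epsilon)^{-6/(d+5)}$ for full covariances. Skew-normal sampling cannot go below order $\tau^{6/(d-1)}$. For independent records, $d\geqslant3$ and fixed $\epsilon$, a clustering adapted to the population lets noisy covariances match the order of loss of noise-free 2-microaggregation up to $k\asymp n^{(2d-1)/(3d)}$, and this threshold is sharp.

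**Index Terms**

Microaggregation, Information loss, Gaussian mixtures, Optimal transport, Differential privacy.

## 1 Introduction

Microaggregation protects a numerical data set by replacing groups of at least $k$ records with their centroids. Its information loss is that of a vector quantizer. For a bounded density in dimension $d$, the squared error per record is at least of order $(k/n)^{2/d}$, however the groups are formed.

Parra-Arnau, Domingo-Ferrer and Soria-Comas [16] proposed to release the variances, covariances or coskewnesses of each group as well, to mask them with Laplace noise, and to sample new records from the masked statistics. Their experiments show a "win-win" effect: large noisy clusters with covariances can lose less information than smaller noise-free clusters with centroids. Their framework allows any clustering. This raises the question of how large the effect can be, and in particular whether cross moments can change the exponent $2/d$.

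### 1.1 Contribution and Plan of this Paper

We answer this question for smooth positive densities on bounded, connected, smooth domains of fixed dimension $d\geqslant2$, with records paired optimally.

- We find the optimal population loss, up to constant factors, for centroids, variances and full covariances (Theorem 15 and Table 1). Covariances multiply the classical exponent by $3d/(d+1)$.
- We bound what the skew-normal sampler of [16] can add, whatever its fitting rule (Proposition 6). We do not know whether this bound is attained.
- We show that clusters of diameter $O((k/n)^{1/d})$ cannot improve the classical exponent when records are paired within clusters (Proposition 4). The homogeneity sought in [16] must therefore be given up to reach the optimum.
- For finite samples and $d\geqslant3$, we find the largest order of $k$ at which noisy covariances match noise-free centroids with $k=2$ (Corollary 17).

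TABLE 1: Order of the optimal population loss, with $\tau=k/n$ and $\nu\asymp1/(n\epsilon)$.

| Released statistics | Optimal loss |
|---|---|
| Mean | $\tau^{2/d}+\nu^{2/(d+1)}$ |
| Mean and variances | $\tau^{3/d}+\nu^{3/(d+2)}$ |
| Mean and covariance matrix | $\tau^{6/(d+1)}+\nu^{6/(d+5)}$ |
| Any statistics, skew-normal sampling | at least $\tau^{6/(d-1)}$ |

The first row is elementary. The other rows are governed by the boundary of the domain, because overlapping Gaussians can reproduce the interior almost exactly. Blurring a boundary layer of thickness $\delta$ costs about $\delta^3$. A Gaussian that fits in the layer covers a volume $\delta^d$ if it is aligned with the axes, and $\delta^{(d+1)/2}$ if it may be tilted. This volume must hold $k$ records, and the noise on a variance must stay below $\delta^2$.

Our clusterings use knowledge of the population, as is usual in quantization theory. The privacy model remains that of [16], in which the clustered data set is the object being protected.

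Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 proves the population results, Section 5 treats finite data sets, and Section 6 concludes.

## 2 Notation and Background

Throughout, $d\geqslant2$, and $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^\infty$ boundary. The population $P$ has density $f1_\Omega$, where $f$ is positive and $C^\infty$ on $\mathbb R^d$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $P$. We write $\Gamma_+$ for the positive semidefinite matrix nearest to $\Gamma$ in the Frobenius norm $\|\cdot\|_{\mathrm F}$.

The *depth* $t(x)$ is the signed distance to $\partial\Omega$, positive inside. Fix $T>0$ so small that the nearest boundary point $y$ and the depth $t$ are smooth coordinates on $\{|t|\leqslant3T\}$. We call $\{0\leqslant t\leqslant T\}$ the *collar* and $\{t>T\}$ the *core*.

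The *$h$-cells* of $\Omega$, of the core or of $\partial\Omega$ are the Voronoi cells of a maximal $h$-separated subset. For small $h$, they have diameter at most $2h$ and volume $\asymp h^d$, or area $\asymp h^{d-1}$. On a boundary cell, we take coordinates by projecting onto a tangent plane.

### 2.1 Optimal Transport

Let $W$ be the quadratic Wasserstein distance. For a finite mixture $Q=\sum_jw_jQ_j$,

$$W^2(P,Q)=\min\Big\{\sum_jw_jW^2(P_j,Q_j):\ P=\sum_jw_jP_j\Big\},\tag{1}$$

where the $P_j$ are probability measures. One inequality follows by mixing couplings, and the other by conditioning an optimal coupling on the component label.

We use two published results.

- *Gelbrich's inequality* [9]. Replacing two laws of finite variance by the Gaussians with the same means and covariances does not increase $W$.
- *Peyre's inequality* [17, Theorem 1]. For probability measures $P,Q$ on $\mathbb R^d$,
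$$W(P,Q)\leqslant2\sup\Big\{\int\varphi\,d(Q-P):\ \varphi\in C^1,\ \int|\nabla\varphi|^2dP\leqslant1\Big\}.$$

We write $\|\cdot\|_{H^{-1}}$ for the norm dual to that of the Sobolev space $H^1(\mathbb R^d)$.

### 2.2 Cross-Moment Microaggregation

By [16, Theorem 11], the moments of a cluster of $k_j$ records have L1-sensitivity at most $\hat\Lambda/k_j$, where $\hat\Lambda$ depends on the attribute ranges. Algorithm 1 of [16] therefore adds independent Laplace noise of scale $\hat\Lambda/(k_j\epsilon)$ to each distinct coefficient. With $w_j=k_j/n$ and $\nu=\hat\Lambda/(n\epsilon)$, this scale is $\nu/w_j$.

**Definition 1 (Clusterings and formats).** A $\tau$-clustering is a decomposition $P=\sum_jw_jP_j$ into probability measures with all $w_j\geqslant\tau$. The mean and covariance coefficients of $P_j$ receive Laplace noise of scale $\nu/w_j$. The sampling law $Q_j$ is one of the following.

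- Format *mean*: the point mass at the noisy mean.
- Format *var*: the Gaussian with the noisy mean and covariance $\Gamma_+$, where $\Gamma$ is the diagonal matrix of noisy variances.
- Format *cov*: the same, with $\Gamma$ the full noisy covariance matrix.

We omit the truncation of large coefficients in [16]. When coskewness is released, [16] samples from a skew-normal law [2]. This is the law of $\xi+a|Z_0|+\Gamma^{1/2}Z$, where $\xi,a\in\mathbb R^d$ and $Z_0,Z$ are independent and standard normal. We call this format *skew*.

The utility measure of [16] is the sum of squared errors (SSE) between original and synthetic records. If the synthetic records of a cluster are assigned to its members blindly, the expected SSE is at least that of the centroid, and no gain is possible. We therefore pair records optimally.

**Definition 2 (Information loss).** The loss of a clustering is $\sum_jw_j\,\mathrm E\,W^2(P_j,Q_j)$, with expectation over the noise. Its infimum over $\tau$-clusterings is denoted by $L_{\rm mean}(\tau,\nu)$, $L_{\rm var}(\tau,\nu)$ or $L_{\rm cov}(\tau,\nu)$. We always assume $0<\tau\leqslant1$ and $0\leqslant\nu\leqslant1$.

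## 3 State of the Art

### 3.1 Microaggregation with Resampling

Generating records from within-group second moments goes back at least to condensation [1] and hybrid microdata [7]. Oganian and Domingo-Ferrer [15] fit Gaussian mixtures whose weights are at least $k/n$, which is the constraint studied here. Wei et al. [19] use cluster covariances for dithering. The privacy model of [16] comes from [18].

To our knowledge, no rate better than the quantization rate $\tau^{2/d}$ [10] has been proved for sampling from cluster moments, and no sharp lower bound was known. The sharp results of [4], [12] concern a different loss, namely the error in the global covariance caused by releasing centroids.

### 3.2 Approximation by Gaussian Mixtures

Correcting the bias of a Gaussian convolution and then discretizing by local moment matching is a standard technique [13], [14]. Those works constrain the number of components. The anisotropic scaling $\delta\times\sqrt\delta$ near a curved boundary is familiar from cap coverings [3] and curvelets [5]. Erb, Hangelbroek and Ron [8] obtain curvelet rates in $L^2(\mathbb R^2)$ with signed combinations of Gaussians.

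We borrow these ideas, together with Hörmander's slowly varying metrics [11]. Our problem differs in that every weight must be at least $\tau$, the parameters are noisy, and the error is a transport cost.

## 4 Optimal Information Loss of Cross-Moment Microaggregation

We associate an exponent with each of the three sampling formats:

$$\kappa=d\ \ (\textit{var}),\qquad\kappa=\tfrac{d+1}2\ \ (\textit{cov}),\qquad\kappa=\tfrac{d-1}2\ \ (\textit{skew}).$$

### 4.1 Centroids and Homogeneous Clusters

A cluster $P_j$ has density $\lesssim1/w_j$, so the trace of its covariance is $\gtrsim w_j^{2/d}$. The two baseline results follow from this observation.

**Proposition 3 (Centroids).** $L_{\rm mean}(\tau,\nu)\asymp\tau^{2/d}+\nu^{2/(d+1)}$.

*Proof:* The cost of cluster $j$ is the trace of its covariance plus $2d\nu^2/w_j^2$. This is $\gtrsim w_j^{2/d}+\nu^2/w_j^2\gtrsim\tau^{2/d}+\nu^{2/(d+1)}$. For the upper bound, use the $h$-cells of $\Omega$ with $h=C\max\{\tau^{1/d},\nu^{1/(d+1)}\}$, or a single cluster if $h$ is not small. ■

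**Proposition 4 (Homogeneous clusters).** If every cluster of a $\tau$-clustering has diameter at most $A\tau^{1/d}$, with $A\geqslant1$, then its loss in format *var* or *cov* is at least $ce^{-CA^2}\tau^{2/d}$.

*Proof:* Some coordinate of $P_j$ has variance $\gtrsim\tau^{2/d}$. The noise is symmetric and $\Gamma_+\succcurlyeq\Gamma$, so the same holds for $Q_j$ with probability at least $1/2$. In that coordinate, $Q_j$ then puts mass at least $ce^{-CA^2}$ outside any interval of length $(A+2)\tau^{1/d}$. That much mass must move by at least $\tau^{1/d}$. ■

### 4.2 Lower Bounds

The boundary has positive principal curvatures at a point farthest from the origin. The Gauss map is open there, so we can choose a nearby point $x_*\in\partial\Omega$ whose normal has no zero coordinate. Put $\psi=t-t^2$, and let $O_a$ be the ball of radius $ar_0$ about $x_*$. For small $r_0$, on $O_4$ the domain coincides with $\{\psi>0\}$, and

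$$-CI\preccurlyeq\nabla^2\psi\preccurlyeq-cI,\qquad|\nabla\psi|\leqslant2,\qquad|\partial_i\psi|\geqslant c\ \text{ for all }i.$$

For $\delta>0$ and a constant $K$, define

$$B_z=\{v:\ |v|\leqslant K\sqrt\delta,\ |\nabla\psi(z)\cdot v|\leqslant K\delta\}.$$

A covariance $\Gamma$ is *thin* if its ellipsoid $\{\Gamma^{1/2}e:|e|\leqslant1\}$ lies in $B_z$ for some $z\in O_2$. The next lemma shows that only thin components can fill the boundary layer.

**Lemma 5 (Boundary layer).** There are $K,c_0>0$ such that the following holds for all small $\delta$. Let $Q=\sum_jw_jQ_j$ be a probability measure, where $Q_j$ is a mixture of translates of $\mathcal N(0,\Gamma_j)$. Then

$$W^2(P,Q)+\delta^2\sum_{j:\,\Gamma_j\text{ thin}}w_j\ \geqslant\ c_0\delta^3.$$

*Proof:* We may assume $W^2(P,Q)\leqslant\theta\delta^3$ for a small constant $\theta$. An optimal coupling then moves at most $4\theta\delta$ of the mass farther than $\delta/2$. Let $A=O_2\cap\{|\psi|\leqslant2\delta\}$. For any fixed $C_1$, it follows that

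$$Q(A)\geqslant c_1\delta,\qquad Q(O_3\cap\{\psi\leqslant-2\delta\})\leqslant4\theta\delta,\qquad Q(O_3\cap\{|\psi|\leqslant C_1\delta\})\lesssim\delta.\tag{2}$$

Cut $A$ by a grid of side $\sqrt\delta$ into pieces $A_z$, each with a marked point $z\in A_z$. If $\Gamma_j$ is not thin, then for each $z$ its ellipsoid contains a point $v\in\partial B_z$. Choose the sign of $v$ so that $\nabla\psi(z)\cdot v\leqslant0$. For $x\in A_z$,

$$\psi(x+v)\leqslant2\delta-|\nabla\psi(z)\cdot v|+C\sqrt\delta\,|v|-c|v|^2\leqslant C'\delta-|\nabla\psi(z)\cdot v|-\tfrac c2|v|^2.$$

Since $v\in\partial B_z$, this is at most $-2\delta$ when $K$ is large. Also, $|\psi(x-v)|\leqslant C_1\delta$, with $C_1$ depending on $K$.

Write $v=\Gamma_j^{1/2}e$ with $|e|\leqslant1$. For $g=\mathcal N(\xi,\Gamma_j)$,

$$g(A_z\pm v)=\mathrm E\big[1_{A_z}(\xi+\Gamma_j^{1/2}Z)\exp(\mp e\cdot Z-|e|^2/2)\big].$$

The arithmetic-geometric mean inequality and $2\exp(-1/2)>1$ give

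$$g(A_z)\leqslant\theta^{-1/2}g(A_z+v)+\theta^{1/2}g(A_z-v).$$

This is linear in $g$, so it holds for $Q_j$. The sets $A_z\pm v$ lie within $O(\sqrt\delta)$ of $z$, and hence have bounded overlap as $z$ varies. Summing over $z$ and $j$ and using (2), the components that are not thin contribute $O(\sqrt\theta\,\delta)$ to $Q(A)$. For small $\theta$, the thin components therefore have weight at least $c_1\delta/2$. ■

**Proposition 6 (Cost of the cluster size).** Let $Q$ be any mixture, with all weights at least $\tau$, of diagonal Gaussians, of arbitrary Gaussians, or of skew-normal laws. With the corresponding $\kappa$,

$$W^2(P,Q)\gtrsim\tau^{3/\kappa}.$$

*Proof:* Let $H^\delta$ denote the $\delta$-neighborhood of a set $H$. We claim that each thin component has a set $H$ with

$$Q_j(H)\geqslant3/4,\qquad P(H^\delta)\leqslant C_2\delta^\kappa.$$

Indeed, $|Z|\leqslant2\sqrt d$ with probability at least $3/4$. For *cov*, take a translate of $2\sqrt d\,B_z$. For *var*, thinness and $|\partial_i\psi|\geqslant c$ make every standard deviation $O(\delta)$, so take a ball of radius $O(\delta)$. For *skew*, take a tube of radius $O(\sqrt\delta)$ around a line.

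Let $P=\sum_jw_jP_j$ be any decomposition. If $w_j\geqslant2C_2\delta^\kappa$, then $P_j(H^\delta)\leqslant1/2$, and so

$$W^2(P_j,Q_j)\geqslant\delta^2/4\quad\text{whenever }\Gamma_j\text{ is thin}.\tag{3}$$

Take $\delta=c\tau^{1/\kappa}$ and the decomposition attaining (1). Lemma 5 and (3) give $5W^2(P,Q)\geqslant c_0\delta^3$. ■

Proposition 6 places no condition on how the parameters are obtained. It thus covers every noise distribution, budget allocation and post-processing rule for these samplers.

**Proposition 7 (Cost of the noise).** In formats *var* and *cov*, every clustering has loss $\gtrsim\nu^{3/(\kappa+2)}$.

*Proof:* Assume $\nu>0$, and let $K'$ be a large constant. Take $\delta=c\nu^{1/(\kappa+2)}$, with $c$ so small that $w_j<2C_2\delta^\kappa$ implies $\nu/w_j\geqslant K'\delta^2$. We claim that every cluster satisfies

$$\mathrm E\,W^2(P_j,Q_j)\geqslant\frac{\delta^2}{48}\Pr\{\Gamma_j\text{ is thin}\}.\tag{4}$$

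If $w_j\geqslant2C_2\delta^\kappa$, this follows from (3). Assume the contrary. In both formats, the set $H^\delta$ above lies in a slab of width $C_3\delta$. If no slab of this width has $P_j$-mass above $1/2$, then (3) still holds.

Otherwise, fix such a slab, with unit normal $e$, and let $E$ be the noise matrix. Then $e^{\mathrm T}Ee$ is a sum of independent centered Laplace variables, one of which has scale at least $\nu/(dw_j)$. By symmetry, it exceeds $K'\delta^2/d$ with probability at least $\exp(-1)/4>1/12$.

On this event, $Q_j$ has variance at least $K'\delta^2/d$ along $e$. For large $K'$, it gives mass at most $1/4$ to the $\delta$-neighborhood of the slab. Hence $W^2(P_j,Q_j)\geqslant\delta^2/4$, which proves (4).

To finish, take expectations in Lemma 5 and apply (1) and (4). ■

### 4.3 A Mixture that Attains the Lower Bounds

We build a continuous mixture $\int g_x\,dP(x)$ close to $P$ and then discretize it. Both errors are measured in $H^{-1}$, which suffices by the following lemma.

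**Lemma 8 (Transport).** If a probability measure $Q$ has a square-integrable density, then

$$W^2(P,Q)\lesssim\|Q-P\|_{H^{-1}}^2+\int\operatorname{dist}(x,\Omega)^2\,dQ.$$

*Proof:* Let $\chi$ be a smooth cutoff equal to $1$ on $\{t\geqslant-T\}$ and to $0$ on $\{t\leqslant-2T\}$. Let $R$ be the identity on $\Omega$ and the reflection $(y,t)\mapsto(y,-t)$ outside. Move $\chi Q$ by $R$, and redistribute the remaining mass according to $P$. This produces a law $Q'$ at cost $\lesssim\int\operatorname{dist}(x,\Omega)^2dQ$.

If $\int\varphi\,dP=0$, then $\int\varphi\,d(Q'-P)=\int\chi\,(\varphi\circ R)\,d(Q-P)$. Poincaré's inequality on $\Omega$ gives $\|\chi\,(\varphi\circ R)\|_{H^1}\lesssim\|\nabla\varphi\|_{L^2(P)}$. Peyre's inequality now yields $W(P,Q')\lesssim\|Q-P\|_{H^{-1}}$. ■

#### 4.3.1 The Local Gaussians

Let $\delta$ be small. Set $(\beta,\ell)=(0,\delta)$ for *var* and $(\beta,\ell)=(\delta,\sqrt\delta)$ for *cov*. In both cases, $\delta\ell^{d-1}=\delta^\kappa$.

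Let $\rho$ be a smooth nondecreasing function of the depth, equal to $t$ near $0$ and locally constant for $|t|\geqslant T/4$. Define

$$\sigma=\delta\Big(1+\frac{\rho_+}\delta\Big)^{1/3},\qquad\eta=\frac{\sigma}{\delta+\rho_+}=\frac{\delta^2}{\sigma^2}.$$

Then $\delta\leqslant\sigma\lesssim\delta^{2/3}\lesssim\eta\leqslant1$. On $\overline\Omega$, the derivatives of $\sigma$ of order $j$ are $O(\sigma(\delta+\rho)^{-j})$, that is, $O(\sigma^{1-j}\eta^j)$.

Choose smooth compactly supported functions $\zeta_0,\dots,\zeta_d$ as follows. The function $\zeta_0$ equals $t$ on $\{|t|\leqslant2T\}$. For $i\geqslant1$, $\zeta_i$ equals $x_i$ on the core and vanishes on $\{t\leqslant T/2\}$. Let $V$ be the matrix whose columns $V_l$ are the fields

$$f^{-1}(\partial_a\zeta_i\,e_b-\partial_b\zeta_i\,e_a),\qquad a<b,\quad0\leqslant i\leqslant d.$$

These satisfy

$$\operatorname{div}(fV_l)=0,\qquad V_l\cdot\nabla\rho=0.\tag{5}$$

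Each $\zeta_i$ contributes $f^{-2}(|\nabla\zeta_i|^2I-\nabla\zeta_i\nabla\zeta_i^{\mathrm T})$ to $VV^{\mathrm T}$. Therefore

$$VV^{\mathrm T}\succcurlyeq c(I-\nabla t\,\nabla t^{\mathrm T})\ \text{ on the collar},\qquad VV^{\mathrm T}\succcurlyeq cI\ \text{ on the core}.\tag{6}$$

Put $\Sigma=\beta VV^{\mathrm T}+\sigma^2I$. For $x\in\overline\Omega$, define $g_x=\mathcal N(\mu(x),\Sigma(x))$, where

$$\mu=x+\beta m+v,\qquad m=\tfrac12\sum_l(V_l\cdot\nabla)V_l,\qquad v=\frac{\nabla(f\sigma^2)}{2f}.$$

This is one Euler step of a diffusion that preserves $f$. It is spherical in format *var*. Note that $|v|\lesssim\sigma\eta\leqslant\delta$ and $|\nabla v|\lesssim\eta^2$. We write $\|\xi\|_x=|\Sigma(x)^{-1/2}\xi|$.

**Lemma 9 (Local norms).** Let $x,x'\in\mathbb R^d$ and $q=1+\|x'-x\|_x$. Then:

(i) $|\rho(x')-\rho(x)|\lesssim\sigma(x)q^2$;

(ii) $\sigma(x)$ and $\sigma(x')$ agree within a factor $Cq$;

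(iii) the norms $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a factor $Cq^2$.

*Proof:* By (5), $|\nabla\rho(x)\cdot(x'-x)|\lesssim\sigma(x)q$. Also $|x'-x|^2\lesssim(\beta+\sigma(x)^2)q^2\lesssim\sigma(x)q^2$. Taylor's formula gives (i).

Part (i) implies $\sigma(x')\lesssim q\sigma(x)$. The reverse bound is clear if $|\rho(x')-\rho(x)|\leqslant(\delta+\rho_+(x))/2$. Otherwise (i) gives $1/\eta(x)\lesssim q^2$, so $\sigma(x)\lesssim q\delta\leqslant q\sigma(x')$.

For (iii), the dual norm of $\xi$ at $x$ is comparable to $\sqrt\beta\,|V(x)^{\mathrm T}\xi|+\sigma(x)|\xi|$. Now use (ii) and $\sqrt\beta\,\|V(x')-V(x)\|_{\mathrm F}\lesssim\sigma(x)q$. ■

**Lemma 10 (Smoothness).** Let $\varphi\in C_c^\infty(\mathbb R^d)$ and $\Phi(x)=\int\varphi\,dg_x$. There is a function $G$ with $\|G\|_{L^2}\lesssim\|\varphi\|_{H^1}$, and with $G(x')\asymp G(x)$ whenever $\|x'-x\|_x\lesssim1$, such that derivatives of any fixed order satisfy

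$$\ell^{|a|}\sigma^j\big(|\partial_y^a\partial_t^j\Phi|+|\partial_y^a\partial_t^{j+1}\Phi|\big)\lesssim G\quad\text{on the collar},$$

$$(\sqrt\beta+\sigma)^{|a|}\,|\partial^a\Phi|\lesssim G\quad\text{on the core}.$$

The same bounds hold for $\Phi$ times a fixed smooth function.

*Proof:* Set

$$G(x)=\int\mathcal K(x,x')(|\varphi|+|\nabla\varphi|)(x')\,dx',\qquad\mathcal K(x,x')=\frac{(1+\|x'-x\|_x)^{-6d}}{\sqrt{\det\Sigma(x)}}.$$

Lemma 9(iii) gives the local comparability of $G$. It also gives

$$\mathcal K(x,x')\lesssim\frac{(1+\|x-x'\|_{x'})^{-4d/3}}{\sqrt{\det\Sigma(x')}}.$$

Thus $\mathcal K$ has bounded integrals in each variable, and Schur's test bounds $\|G\|_{L^2}$.

Fix $x_0$. Rescale $y$ by $\ell$ and $t$ by $\sigma(x_0)$, or, in the core, rescale $x$ by $\sqrt\beta+\sigma$. Call a function *tame* if it and its rescaled derivatives of each fixed order are $O(1)$ at $x_0$. Put $A=(\sqrt\beta\,V\ \ \sigma I)$ and $B=\Sigma(x_0)^{-1/2}$, so that $B$ has norm at most $1/\sigma(x_0)$.

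The functions $B(\mu-x_0)$ and $BA$ are tame, for the following reasons.

- At $x_0$, $|\mu-x_0|\lesssim\delta$ and $BA$ has orthonormal rows.
- The first rescaled derivatives of $x$ have bounded local norm, by (6). The higher ones are $O((\ell+\sigma)^2)=O(\sigma)$.
- The rescaled derivatives of $\sqrt\beta\,V$ are $O(\sqrt\beta(\ell+\sigma))=O(\sigma)$.
- Those of $\beta m$, $\sigma$ and $v$ are $O(\sigma)$, by the derivative bounds for $\sigma$.

The same bounds show that $\partial_t\mu$ and $\partial_tA$ are tame on the collar.

Let $Y=\mu+AZ$ with $Z$ standard normal. Then $U=B(Y-x_0)$ is Gaussian, with tame mean and tame covariance $\Gamma$, and $\Gamma=I$ at $x_0$. We have $\Phi=\mathrm E\varphi(Y)$ and, conditioning $Z$ on $U$,

$$\partial_t\Phi=\mathrm E\Big[\nabla\varphi(Y)\cdot\big(\partial_t\mu+\partial_tA\,(BA)^{\mathrm T}\Gamma^{-1}(U-\mathrm EU)\big)\Big].$$

Both expressions integrate $\varphi$ or $\nabla\varphi$ at $x_0+B^{-1}u$ against a kernel in $u$. At $x_0$, these kernels and their rescaled derivatives are $O(\exp(-|u|^2/4))$. This proves the bounds. The last assertion follows from Leibniz's rule. ■

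**Lemma 11 (Continuous mixture).** $\big\|\int g_x\,dP(x)-P\big\|_{H^{-1}}\lesssim\delta^{3/2}$.

*Proof:* The mixture is the law of $\mu(X)+\sqrt\beta\,V(X)Z+\sigma(X)Z'$, where $X\sim P$ and the standard normal vectors $Z,Z'$ are independent. Given $Z=z$, we write $N$ for any bound of the form $C\exp(C|z|)$. Such bounds have finite expectation.

*Step 1: removing the tangential step.* Let $F_z$ be the time-one flow of the field $\sqrt\beta\,Vz$. By (5), it preserves $P$ and $\rho$. Define $v_z=v\circ F_z^{-1}$, and define $D_z$ by

$$D_z(F_z(x))=x+\beta m(x)+\sqrt\beta\,V(x)z-F_z(x).$$

By Taylor's formula, the right side equals

$$\beta m(x)-\beta\int_0^1(1-s)\big((Vz\cdot\nabla)Vz\big)(F_{sz}(x))\,ds.$$

Since $\mathrm E(VZ\cdot\nabla)VZ=2m$ and $|F_{sz}(x)-x|\lesssim\sqrt\beta|z|$, we obtain

$$|D_z|+|\nabla D_z|\leqslant N\delta,\qquad|\mathrm ED_Z|\lesssim\delta^{3/2},\qquad|v_z-v|\leqslant N\sqrt\delta\,\sigma\eta.\tag{7}$$

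For the last bound, note that $v$ is a sum of two fixed smooth fields multiplied by functions of $\rho$ of size $O(\sigma\eta)$.

The point $F_Z(X)$ has law $P$ and is independent of $(Z,Z')$. Renaming it $X$, the mixture is the law of $X+\Delta$, where $\Delta=(D_Z+v_Z)(X)+\sigma(X)Z'$.

*Step 2: the flux.* For $0<s\leqslant1$, let $J_{s,z}$ be the density of the vector measure $\mathrm E[\Delta;\,X+s\Delta\in dx\mid Z=z]$. Then

$$\mathrm E\varphi(X+\Delta)-\mathrm E\varphi(X)=\int\nabla\varphi\cdot J\,dx,\qquad J=\mathrm E\int_0^1J_{s,Z}\,ds.$$

It suffices to show $\|J\|_{L^2}\lesssim\delta^{3/2}$. Below, functions without an argument are evaluated at $x$, and $\gamma$ is the standard normal density. Substituting $\tilde x=x-s\sigma u$ gives

$$J_{s,z}(x)=\sigma\int1_\Omega(\tilde x)f(\tilde x)\,H(u,r,b)\,u\,du,\tag{8}$$

where

$$H=r^{-d}\gamma\Big(\frac{u-b}r\Big),\qquad r=\frac{\sigma(\tilde x)}\sigma,\qquad b=\frac{(D_z+v_z)(\tilde x)}\sigma.$$

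Here $|b|\leqslant N$ and $(1+|u|)^{-1}\lesssim r\lesssim(1+|u|)^{1/3}$. The lower bound on $r$ is Lemma 9(ii), and the upper bound holds because $\rho$ is Lipschitz. On this range, $H$ and its first two derivatives in $(r,b)$ are bounded by

$$H_*(u)=C(1+|u|)^{d+2}\exp\big(-c(|u|-N)_+^2(1+|u|)^{-2/3}\big).$$

Each moment of $H_*$ is bounded by a power of $N$, which is again a bound of type $N$.

If $x\notin\Omega$, then $\sigma=\delta$, and only $|u|\geqslant\operatorname{dist}(x,\Omega)/\delta$ contributes to (8). Hence $|J|\lesssim\delta(1+\operatorname{dist}(x,\Omega)/\delta)^{-d}$, whose $L^2$ norm outside $\Omega$ is $O(\delta^{3/2})$.

*Step 3: cancellation inside $\Omega$.* Let $x\in\Omega$ and $b_0=(D_z+v)/\sigma$. If $1+|u|\leqslant c/\eta$, the segment from $x$ to $\tilde x$ stays in $\Omega$, and $\delta+\rho$ changes along it by at most a factor $2$. Using (7) and $\sqrt\delta\,\eta\leqslant\eta^2+\delta$, we then have

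$$f(\tilde x)=f-s\sigma\nabla f\cdot u+O(\eta^2|u|^2),\qquad r=1-s\nabla\sigma\cdot u+O(\eta^2|u|^2),$$

$$|b-b_0|\leqslant N(\eta^2+\delta)(1+|u|).$$

Expand $H$ about $(r,b)=(1,b_0)$. Up to an error $N(\eta^2+\delta)(1+|u|)^CH_*(u)$, the factor $1_\Omega(\tilde x)f(\tilde x)H$ equals

$$\gamma(u-b_0)\Big[f-s\sigma\nabla f\cdot u-sf\,(\nabla\sigma\cdot u)\big(|u-b_0|^2-d\big)\Big].$$

This error bound also holds for the remaining $u$, because there $\eta^2(1+|u|)^2\gtrsim1$.

Under $\gamma(u-b_0)\,du$, the means of $u$, $uu^{\mathrm T}$ and $uu^{\mathrm T}(|u-b_0|^2-d)$ are $b_0$, $I+b_0b_0^{\mathrm T}$ and $2I$. As $\sigma^2|b_0|^2\leqslant N\delta^2$, we get

$$\big|J_{s,z}-f(D_z+v)+s\nabla(f\sigma^2)\big|\leqslant N\sigma(\eta^2+\delta).$$

On integrating over $s$, the term $fv$ cancels $\frac12\nabla(f\sigma^2)$. By (7) and $\sigma\delta\lesssim\delta^{5/3}$,

$$|J|\lesssim\delta^{3/2}+\sigma\eta^2=\delta^{3/2}+\frac\delta{1+\rho/\delta}.$$

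The $L^2(\Omega)$ norm of the right side is $O(\delta^{3/2})$. ■

#### 4.3.2 Discretization

We need quadrature rules with no small weights. The following argument uses the calibration weights of survey sampling [6].

**Lemma 12 (Quadrature).** Fix a dimension, a degree $p$ and a bound $K$. There is $c_*>0$ with the following property. Let $\pi$ be a probability measure with density at most $K$, carried by a subset $D$ of the unit ball. Let $\pi'$ be a positive measure on $D$ of mass at most $c_*$. Then some finitely supported measure on $D$, with all atoms at least $c_*$, agrees with $\pi-\pi'$ on polynomials of degree at most $p$.

*Proof:* By compactness, polynomials of degree at most $p$ and supremum norm $1$ on the ball are close to zero only on sets of uniformly small volume. Their $L^2(\pi)$ norms are therefore bounded below. Hence the vector $\mathbf q$ of an orthonormal basis of these polynomials in $L^2(\pi)$ is uniformly bounded.

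Sample $n_0$ points $x_i$ from $\pi$, and put

$$\Gamma=\frac1{n_0}\sum_i\mathbf q(x_i)\mathbf q(x_i)^{\mathrm T},\qquad e=\int\mathbf q\,d(\pi-\pi')-\frac1{n_0}\sum_i\mathbf q(x_i).$$

For a large constant $n_0$ and small $c_*$, Chebyshev's inequality provides a sample with $\Gamma\succcurlyeq I/2$ and $|e|\sup|\mathbf q|\leqslant1/4$. The weights $(1+\mathbf q(x_i)^{\mathrm T}\Gamma^{-1}e)/n_0$ give the required integrals, and each is at least $1/(2n_0)$. ■

Near the boundary, the weight constraint leaves room for only boundedly many components per local ellipsoid. The relative quadrature error there is of constant order. Moving that error tangentially over a distance $\sqrt\delta$ would cost $\delta^2$, which is too much. We therefore let each layer correct the accumulated error of the layers above it.

**Proposition 13 (Finite mixture).** In formats *var* and *cov*, there is a constant $M>1$ such that, for every small $\delta=TM^{-i_*}$ with $i_*$ an integer, some probability mixture $\hat Q=\sum_jw_jg_{x_j}$ satisfies

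$$W^2(P,\hat Q)\lesssim\delta^3,\qquad w_j\gtrsim\delta^\kappa,\qquad\sum_j\frac1{w_j\sigma(x_j)^2}\lesssim\delta^{-1-2\kappa}.$$

It has $O(\delta^{1/4-\kappa})$ components.

*Proof:* Put $t_0=0$ and $t_i=\delta M^i$ for $i\geqslant1$. For $0\leqslant i<i_*$, *layer $i$* is $\{t_i\leqslant t\leqslant t_{i+1}\}$. The core counts as layer $i_*$. Set

$$p=24d,\qquad\theta_i=M^{-i/(12d)},$$

so that $\theta_i^p=M^{-2i}$. Let $S$ be the area measure on $\partial\Omega$, and write $dP=\tilde f\,dS\,dt$ on the collar, with $\tilde f$ smooth and positive.

*Tangential rules.* We construct positive discrete measures $\pi_i$ on $\partial\Omega$ such that

$$R_i=\pi_0+\dots+\pi_i-t_{i+1}S$$

annihilates polynomials of degree at most $p$ on every $\theta_i\ell$-cell. For $i=0$, this is Lemma 12 with $\pi'=0$, after rescaling each cell.

For $i\geqslant1$, a cell $D$ meets boundedly many cells of the previous level. Hence

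$$(\pi_0+\dots+\pi_{i-1})(D)\leqslant Ct_i(\theta_{i-1}\ell)^{d-1}\leqslant C'M^{-11/12}\,t_{i+1}S(D),$$

with $C'$ independent of $M$. Fix $M$ so that $C'M^{-11/12}\leqslant c_*$. Lemma 12 then supplies $\pi_i$ on $D$.

The atoms of $\pi_i$ are $\gtrsim t_{i+1}(\theta_i\ell)^{d-1}$. Both $\pi_i(D)$ and $|R_i|(D)$ are at most $2t_{i+1}S(D)$. From now on, constants may depend on $M$. In particular, $\sigma\asymp\delta M^{i/3}$ on layer $i$.

*Normal rules and the core.* Let $U_i$ be the uniform law on $[t_i,t_{i+1}]$. Cut this interval into equal pieces of length $\asymp\theta_i\delta M^{i/3}$. Applying the $(p+1)$-point Gauss rule on each piece turns $U_i$ into a discrete law $\lambda_i$. On the core, apply Lemma 12 to Lebesgue measure on each $h$-cell, where $h^d=\delta^{\kappa-1/4}$.

Let $\hat P$ be $\sum_i\tilde f\,(\pi_i\otimes\lambda_i)$ plus $f$ times the core rule.

*Weights.* On layer $i$, $\hat P$ has mass $\lesssim\delta M^i$ and atoms $\gtrsim\delta^\kappa M^{i/4}$. It thus has $O(\delta^{1-\kappa}M^{3i/4})$ atoms there, and $O(\delta^{1/4-\kappa})$ in total. Layer $i$ contributes $O(\delta^{-1-2\kappa}M^{-i/6})$ to $\sum_j1/(w_j\sigma(x_j)^2)$, which sums to the claimed bound.

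*Quadrature error.* Let $\|\varphi\|_{H^1}\leqslant1$, and take $\Phi$ and $G$ from Lemma 10. We show that

$$\Big|\int\Phi\,d(\hat P-P)\Big|\lesssim\delta^{3/2}.\tag{9}$$

The function $G$ varies by a bounded factor over a cell of the core, and over a boundary cell times a normal piece. Let $G_i$ be its integral over layer $i$. By Cauchy-Schwarz, $G_i\lesssim(\delta M^i)^{1/2}$.

On the core, $h/(\sqrt\beta+\sigma)$ has order $\delta^{1/(4d)}$ for *cov* and $\delta^{1/3-1/(4d)}$ for *var*. Both are $O(\delta^{1/(12d)})$. Taylor's formula of order $p$ gives an error $O(\delta^2)$.

On the collar, put $\Psi=\tilde f\Phi$. On a normal piece of layer $i$, the degree-$p$ Taylor remainder in $t$ is $O(\theta_i^p\sigma G)$. Replacing $\lambda_i$ by $U_i$ therefore costs

$$O(M^{-2i}\,\delta M^i\,G_i)=O(\delta^{3/2}M^{-i/2}).$$

Write $\Psi_i(y)=\int\Psi(y,t)\,dU_i(t)$ and $R_{-1}=0$. Since $R_i-R_{i-1}=\pi_i-(t_{i+1}-t_i)S$, the remaining error is

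$$\sum_{i<i_*}(R_i-R_{i-1})(\Psi_i)=\sum_{i<i_*-1}R_i(\Psi_i-\Psi_{i+1})+R_{i_*-1}(\Psi_{i_*-1}).$$

The difference $\Psi_i-\Psi_{i+1}$ is an average of integrals of $\partial_t\Psi$. For $|a|=p$, Lemma 10 gives

$$\ell^p\,|\partial_y^a(\Psi_i-\Psi_{i+1})|\lesssim\int_{t_i}^{t_{i+2}}G\,dt.$$

Subtracting a Taylor polynomial on each cell, we obtain

$$|R_i(\Psi_i-\Psi_{i+1})|\lesssim\theta_i^p\,t_{i+1}(G_i+G_{i+1})\lesssim\delta^{3/2}M^{-i/2}.$$

In the same way, the last term is $O(M^{-2i_*})=O(\delta^2)$. Summing over $i$ proves (9).

The same computation with $\Phi=G=1$ shows that $\hat P$ has mass $1+O(\delta^{3/2})$. Normalize $\hat P$ and set $\hat Q=\int g_x\,d\hat P$. By (9) and Lemma 11, $\|\hat Q-P\|_{H^{-1}}\lesssim\delta^{3/2}$.

*Mass outside $\Omega$.* Let $Y\sim g_x$ and $q=1+\|Y-x\|_x$. Each moment of $q$ is uniformly bounded. By Lemma 9(i), $Y\notin\Omega$ implies $\eta(x)q^2\gtrsim1$ and $\min\{1,\operatorname{dist}(Y,\Omega)\}\lesssim\sigma(x)q^2$. As $|Y-x|\lesssim q$, it follows that $\operatorname{dist}(Y,\Omega)\lesssim\sigma(x)q^3$. Hence

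$$\mathrm E\operatorname{dist}(Y,\Omega)^2\lesssim\sigma^2\eta^4=\delta^2(1+\rho/\delta)^{-2}.$$

Integration against $\hat P$ gives $O(\sum_i\delta^3M^{-i})=O(\delta^3)$. Lemma 8 completes the proof. ■

### 4.4 The Optimal Clustering

It remains to replace the chosen Gaussians by those computed from noisy cluster moments.

**Lemma 14 (Stability).** Let $g$ be a Gaussian with covariance $\succcurlyeq\sigma^2I$. Let $g'=\mathcal N(a,\Gamma)$ and $g''=\mathcal N(a+\xi,(\Gamma+E)_+)$, with $E$ symmetric. Then

$$W(g'',g)\lesssim W(g',g)+|\xi|+\|E\|_{\mathrm F}/\sigma.$$

*Proof:* Put $e=W(g',g)$ and $\Gamma'=(\Gamma+E)_+$. Projection onto a convex set is nonexpansive, so $\|\Gamma'-\Gamma\|_{\mathrm F}\leqslant\|E\|_{\mathrm F}$. Comparing one-dimensional marginals gives $\lambda_{\min}(\Gamma)^{1/2}+e\geqslant\sigma$.

Let $A=(\Gamma+e^2I)^{1/2}$ and $A'=(\Gamma'+e^2I)^{1/2}$, so that $A\succcurlyeq\sigma I/\sqrt2$. The identity $\Gamma'-\Gamma=A'(A'-A)+(A'-A)A$ yields $\|A'-A\|_{\mathrm F}\leqslant\sqrt2\,\|E\|_{\mathrm F}/\sigma$. Finally,

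$$W(g'',g')\leqslant|\xi|+\|\Gamma'^{1/2}-\Gamma^{1/2}\|_{\mathrm F}\leqslant|\xi|+2\sqrt d\,e+\|A'-A\|_{\mathrm F}.\qquad■$$

**Theorem 15 (Optimal information loss).** Let $d\geqslant2$, and let $P$ have a smooth positive density on a bounded, connected, smooth domain, as in Section 2. For $0<\tau\leqslant1$ and $0\leqslant\nu\leqslant1$,

$$L_{\rm mean}\asymp\tau^{\frac2d}+\nu^{\frac2{d+1}},\qquad L_{\rm var}\asymp\tau^{\frac3d}+\nu^{\frac3{d+2}},\qquad L_{\rm cov}\asymp\tau^{\frac6{d+1}}+\nu^{\frac6{d+5}}.$$

*Proof:* The first claim is Proposition 3. The other lower bounds follow from (1) and Propositions 6 and 7.

For the upper bounds, apply Proposition 13 with $\delta\asymp\max\{\tau^{1/\kappa},\nu^{1/(\kappa+2)}\}$, taking the constant large enough that all $w_j\geqslant\tau$. If this $\delta$ is not small, a single cluster already achieves the claim.

By (1), there is a $\tau$-clustering $P=\sum_jw_jP_j$ with

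$$\sum_jw_je_j^2\lesssim\delta^3,\qquad e_j=W(P_j,g_{x_j}).$$

By Gelbrich's inequality, the noise-free Gaussian fitted to $P_j$ is within $e_j$ of $g_{x_j}$. In format *var*, apply that inequality to each coordinate. Lemma 14 now bounds the loss by a constant times

$$\sum_jw_je_j^2+\nu^2\sum_j\frac1{w_j\sigma(x_j)^2}\lesssim\delta^3+\nu^2\delta^{-1-2\kappa}\lesssim\delta^3.\qquad■$$

## 5 Evaluation on Finite Data Sets

We now consider $n$ independent records from $P$. Each cluster releases its noisy sample mean and its noisy unbiased sample variances or covariances. It is then replaced by as many independent synthetic records as it has members. In this section, SSE is minimized over all pairings of the two data sets, so $\mathrm{SSE}/n$ is the squared Wasserstein distance between their empirical laws.

**Theorem 16 (Finite data sets).** Let $d\geqslant3$, $2\leqslant k\leqslant n$ and $\nu\leqslant1$. In formats *var* and *cov*, there is a randomized partition rule, depending on $P$, whose clusters all have at least $k$ records and for which

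$$\mathrm E\,\mathrm{SSE}/n\lesssim n^{-2/d}+(k/n)^{3/\kappa}+\nu^{3/(\kappa+2)}.$$

In formats *var*, *cov* and *skew*, every partition rule with clusters of at least $k$ records satisfies

$$\mathrm E\,\mathrm{SSE}/n\geqslant c\,(k/n)^{3/\kappa}-Cn^{-2/d}.$$

*Proof:* We use the standard estimate $\mathrm EW^2(P_n,P)\lesssim n^{-2/d}$ for the empirical law $P_n$. To derive it here, replace each record by $P$ conditioned on its $h$-cell, with $h=n^{-1/d}$. This costs $O(h^2)$. The resulting measures are independent with mean $P$, and have squared $H^{-1}$ norm $O(h^{2-d})$ by Sobolev's inequality. Lemma 8 applied to their average gives $O(h^{2-d}/n)=O(h^2)$.

For the lower bound, condition on the data, the partition and the noise, and let $Q$ be the released mixture. By convexity, the conditional expectation of $\mathrm{SSE}/n$ is at least

$$W^2(P_n,Q)\geqslant\tfrac12W^2(P,Q)-W^2(P_n,P).$$

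Proposition 6 gives the claim.

For the upper bound, take the clustering in the proof of Theorem 15 with

$$\delta\asymp\max\{n^{-2/(3d)},(k/n)^{1/\kappa},\nu^{1/(\kappa+2)}\}$$

and $nw_j\geqslant2k$. Again, a single cluster suffices if $\delta$ is not small. Assign each record $x$ independently to cluster $j$ with probability $w_j\,(dP_j/dP)(x)$.

Since $nw_j\gtrsim n^{1/3}$, Chernoff's bound shows that all sizes satisfy $k_j\geqslant nw_j/2$, except with probability at most $n\exp(-cn^{1/3})$. In the exceptional case use a single cluster, at expected cost $O(1)$ per record.

Otherwise, condition on the labels. Couple the records of cluster $j$ with independent draws from $g_{x_j}$, at mean squared distance $e_j^2$. By Gelbrich's inequality and $k_j/(k_j-1)\leqslant2$, the Gaussians fitted to the two samples are at mean squared distance at most $2e_j^2$.

The Gaussian fitted to the second sample is at mean squared distance $O(\operatorname{tr}\Sigma(x_j)/k_j)$ from $g_{x_j}$. To see this, standardize the sample and use $W^2(\mathcal N(a,\Gamma),\mathcal N(0,I))\leqslant|a|^2+\|\Gamma-I\|_{\mathrm F}^2$.

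By Lemma 14, the expectation of $\sum_j(k_j/n)W^2(P_j,Q_j)$ off the exceptional event is at most a constant times

$$\delta^3+\nu^2\delta^{-1-2\kappa}+\frac1n\sum_j\operatorname{tr}\Sigma(x_j)\lesssim\delta^3+\delta^{3d/2}\,\delta^{1/4-\kappa}(\beta+\delta^{4/3}).$$

The last term has exponent $d+3/4$ for *cov* and $d/2+19/12$ for *var*. Both exceed $3$.

Finally, couple each synthetic record of cluster $j$ optimally with a fresh draw from $P_j$. In the exceptional case, make these draws independently, using the original labels. The labels are independent with law $(w_j)$, so the fresh draws form an independent sample from $P$. Both this sample and the data are within mean squared distance $O(n^{-2/d})$ of $P$. The triangle inequality finishes the proof. ■

**Corollary 17 (Extent of the win-win effect).** Fix $d\geqslant3$, $P$ and $\epsilon>0$, and let $n\to\infty$. Every noise-free centroid release with $k\geqslant2$ has $\mathrm E\,\mathrm{SSE}/n\gtrsim n^{-2/d}$. The noisy format *cov* can achieve $\mathrm E\,\mathrm{SSE}/n=O(n^{-2/d})$ if and only if

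$$k=O\big(n^{(2d-1)/(3d)}\big).$$

For *var* and $d\geqslant4$, the corresponding condition is $k=O(n^{1/3})$. For *skew*, $k=O(n^{(2d+1)/(3d)})$ is necessary.

*Proof:* A group $D$ of records paired with one point costs at least $\sum_{x,x'\in D}|x-x'|^2/(2|D|)$. When all groups have at least two records, SSE is therefore at least a quarter of the sum of squared nearest-neighbor distances. Each of these has expectation $\gtrsim n^{-2/d}$, because the density is bounded.

The rest follows from Theorem 16. The condition $(k/n)^{3/\kappa}=O(n^{-2/d})$ reads $k=O(n^{1-2\kappa/(3d)})$. The noise term is $O(n^{-2/d})$ when $3d\geqslant2\kappa+4$, which holds in the stated cases. ■

## 6 Conclusions

For smooth positive densities on bounded smooth domains, and with optimal pairing, cross moments change the exponent of the information loss. Variances raise it from $2/d$ to $3/d$, and full covariances raise it to $6/(d+1)$. No clustering does better with Gaussian sampling, and skew-normal sampling can raise the exponent at most to $6/(d-1)$. In dimension at least three, the win-win effect observed in [16] is therefore polynomially large in $n$.

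Our constants depend on the population and the dimension, and the results do not cover discrete data or domains with corners. Two questions remain open: the exact exponent of the skew-normal format, and an efficient algorithm that finds near-optimal clusters from the data alone.
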